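\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Ib}{\mathbb I}
\newcommand{\muDR}{\mu_{\mathrm{DR}}}
\newcommand{\DDR}{\Delta_{\mathrm{DR}}}
\newcommand{\Aout}{A^{\mathrm o}_T}

\title{Oracle-Allocation Rates for Deterministic\\ Multi-Distribution Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-distribution learning (MDL), a learner samples from $k$ distributions and seeks a decision whose worst expected reward is within $\epsilon$ of the best possible. If the output must be a single decision from a class of complexity $d$, the worst case requires order $dk/\epsilon^2$ samples, and adaptive sampling does not help. We determine what replaces this quantity on a given instance. Let $T^*$ be the smallest budget for which some allocation, chosen with full knowledge of the instance, makes the union bound over the suboptimal decisions small. We give an adaptive algorithm that knows no gap, variance or complexity measure and reaches regret $O(\epsilon)$ with $O(T^*\log k+k\log k/\epsilon^2)$ samples. Conversely, for every non-degenerate profile of reward laws on which $T^*$ dominates the additive term, any algorithm needs $\Omega(T^*)$ samples. If $h$ unknown distributions expose all suboptimal decisions, a class of VC dimension $d$ is learned with $O((hd+k)\log k/\epsilon^2)$ samples. The same algorithm strengthens the near-optimal guarantee for randomized MDL from the mean to the mean square.
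\end{abstract}

\tableofcontents

\section{Introduction}
A model that serves several populations is often judged by the one it serves worst. Given a decision set $\Ac$, a data space $\Xc$, a reward $r:\Ac\times\Xc\to[0,1]$ and a set $\Uc$ of $k$ distributions, write $\mu(a;Q)=\Eb_{X\sim Q}[r(a,X)]$. The distributionally robust problem is
\begin{equation}\tag{DR}
\max_{a\in\Ac}\Big\{\muDR(a)\coloneqq\min_{Q\in\Uc}\mu(a;Q)\Big\}.
\end{equation}
In \emph{multi-distribution learning (MDL)} \cite{BHPQ,HJZ}, the distributions are unknown, and the learner decides sequentially how to divide $T$ samples among them.

The worst-case cost depends on what the learner may return. For a class of complexity $d$, a lottery that is good on average takes $\tilde\Theta((d+k)/\epsilon^2)$ samples. A single good decision can take $\Omega(dk/\epsilon^2)$, which is the cost of learning every distribution separately \cite{ZZCDL}. For single decisions, any substantial benefit of adaptive sampling must therefore depend on the instance.

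Hanashiro and Jaillet \cite{HJ} gave distribution-dependent rates for this problem. They showed that non-uniform exploration (NUE) can improve on uniform exploration (UE) when the allocation suits the instance. They also proposed an adaptive method, LCB-DR, which visits all decisions in a prescribed order and is tuned with their gaps. They asked how such tuning can be avoided and how the order should be chosen. Behind both questions lies a more basic one: \emph{what is the best allocation for an instance, and can a learner match it without knowing the instance?} The difficulty is that this allocation depends on the whole table $\mu(a;Q)$, and estimating the table already costs $dk/\epsilon^2$ samples.

\subsection{Main results}
Let $\muDR^*$ be the optimal value and $\DDR(a)=\muDR^*-\muDR(a)$. We call $g(a,Q)=(\muDR^*-\mu(a;Q))_+$ the \emph{shortfall} of $a$ under $Q$. If the corresponding reward has variance $\sigma^2$, a sample from $Q$ carries information $I(a,Q)\approx g^2/(\sigma^2+g)$ against $a$. Counting only shortfalls of order $\epsilon$ or more, define the \emph{oracle budget}
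\[
T^*=\min\Big\{\sum_Q x_Q:\ \sum_{a:\DDR(a)>\epsilon}\exp\Big(-\sum_Qx_Q\,I(a,Q)\Big)\le\frac12\Big\}.
\]
Our contributions are as follows.
\begin{enumerate}
\item[(i)] In Section~\ref{sec:lower}, we show that $T^*$ is a lower bound. For every non-degenerate profile of reward laws with $T^*\gtrsim k\log k/\epsilon^2$, an adaptive learner needs $\Omega(T^*)$ samples to find a good decision planted in that profile, even if it knows the profile.

\item[(ii)] In Section~\ref{sec:optimism}, we give an algorithm, OV-DR, whose only parameters are the budget and the confidence level. It satisfies the union bound of \emph{every} allocation of $O(T/\log k)$ samples. Hence it attains regret $O(\epsilon)$ once
\[
T\gtrsim T^*\log k+\frac{k\log k}{\epsilon^2}.
\]
The second term does not depend on $\Ac$. Section~\ref{sec:gaps} gives a variant in which it scales with the gaps.

\item[(iii)] In Section~\ref{sec:lottery}, we show that OV-DR also produces a lottery $\pi$ with
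\[
\max_{Q\in\Uc}\ \Eb_{a\sim\pi}\big[g(a,Q)^2\big]\lesssim\frac{(\log|\Ac|+k)\log k}{T}.
\]
This controls the decision actually drawn, whereas the usual guarantee lets good and bad draws cancel.

\item[(iv)] In Section~\ref{sec:infinite}, we treat classes of pseudo-dimension $d$ without building a cover. If $h$ of the distributions expose every suboptimal decision, then $O((hd+k)\log k/\epsilon^2)$ samples suffice. The learner knows neither $h$ nor those distributions.
\end{enumerate}
This summary takes the confidence level to be constant. Precise statements appear in the sections indicated.

\subsection{Related work}
Collaborative learning was introduced in the realizable case by \cite{BHPQ}. In the agnostic case, \cite{HJZ} obtained $\tilde O((\log|\Ac|+k)/\epsilon^2)$ for finite classes. For VC classes, \cite{Peng} and \cite{ZZCDL} obtained $(d+k)/\epsilon^2$ up to subpolynomial and polylogarithmic factors, respectively. These results control $\min_Q\Eb_{a\sim\pi}\mu(a;Q)$, which does not bound the regret of a draw from $\pi$. This distinction is stressed by \cite{LMZ}, who prove that derandomization is computationally hard in general and give an improper derandomization when all distributions label points in the same way.

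The closest work is \cite{HJ}. Its bounds rule out each decision through that decision's own worst-case distribution. They therefore do not benefit when one distribution rules out many decisions whose worst cases differ. Other results beyond the worst case assume convexity and sparsity \cite{NMG}, or bounded label noise with a separate output for each distribution \cite{HSJ}.

In pure exploration, oracle allocations can be tracked as the error probability tends to zero \cite{GK}, and minimax error exponents can be attained up to constants \cite{KJH}. The cost of the union bound over decisions, which is our subject, vanishes in those limits. At moderate confidence, \cite{CGLQW} multiply an allocation program by the logarithm of the number of answers, and the gap entropy describes the cost of dividing the error probability among groups of arms \cite{AKL}. Max-min identification is studied in \cite{GKK,LNJ}. In these models an arm has one unknown mean, whereas here a distribution has one for every decision.

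Our algorithms combine several known ideas. Confidence bounds for max-min values appear in \cite{GKK}. Doubling the weight of violated constraints goes back to \cite{Clarkson} and is used in \cite{BHPQ}, and our accounting is in the style of online set cover \cite{AAABN}. Growing training sets are reused in \cite{HJ,ZZCDL}. That a holdout set can be reused until it raises an alarm is the sparse validation principle of \cite{DFHPRR}. What we add is a bound on the overfitting of a decision summed over all distributions, together with a sampling rule whose spending is controlled by that sum.

\section{Preliminaries}
\noindent\textbf{Notation.} We write $y_+^2=(\max\{y,0\})^2$, and $\lesssim$ hides universal constants. An \emph{allocation} is a vector $x\in[0,\infty)^{\Uc}$. We set $x(W)=\sum_{Q\in W}x_Q$ and $|x|=x(\Uc)$. A law $P$ on $[0,1]$ has mean $m(P)$ and standard deviation $\sigma(P)$.

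\subsection{Multi-distribution learning}
The learner draws at most $T$ independent samples, each from a distribution in $\Uc$ chosen on the basis of the past. It then returns $\Aout\in\Ac$ and suffers regret $\DDR(\Aout)$. We let $a^*$ be an optimal decision and $P_{a,Q}$ the law of $r(a,X)$ under $X\sim Q$. Note that $\DDR(a)=\max_Qg(a,Q)$.

\begin{assumption}[Finite sets]
$|\Uc|=k\ge2$ and, until Section~\ref{sec:infinite}, $|\Ac|=l<\infty$.
\end{assumption}

\begin{assumption}[Bounded rewards]
The reward $r$ takes values in $[0,1]$.
\end{assumption}

\subsection{Complexity measures}
We work with either of two confidence widths:
\[
w(P,b)=b\quad\text{(Hoeffding)},\qquad w(P,b)=\sigma(P)b+b^2\quad\text{(Bernstein)}.
\]
A result that names neither holds for both. The standardized distance from $P$ up to a level $\theta$ is
\[
u(P,\theta)=\min\{b\ge0:m(P)+w(P,b)\ge\theta\},
\]
and we set $u(a,Q)=u(P_{a,Q},\muDR^*)$. For the Hoeffding width, $u(a,Q)=g(a,Q)$. For the Bernstein width, $g=u(\sigma+u)$, so that, with $0/0=0$,
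\begin{equation}\label{eq:u}
\frac{g^2}{2(\sigma^2+g)}\le u^2\le\frac{g^2}{\sigma^2+g}.
\end{equation}
In both cases $2g/3\le u\le1$.

Fix an accuracy $\epsilon\in(0,1]$ and a resolution $\eta\in(0,\epsilon]$; the reader may take $\eta=\epsilon/2$. These are used only in the analysis. Let
\[
\Bc=\{a:\DDR(a)>\epsilon\},\qquad I(a,Q)=u(a,Q)^2\,\Ib\{g(a,Q)\ge\eta\}.
\]
The oracle budget and the covering cost are
\begin{align*}
T^*(\delta)&=\min\Big\{|x|:\sum_{a\in\Bc}\exp\Big(-\sum_Qx_QI(a,Q)\Big)\le\delta\Big\},\\
H&=\min\Big\{|x|:\sum_Qx_QI(a,Q)\ge1\text{ for all }a\in\Bc\Big\}.
\end{align*}
We write $T^*=T^*(1/2)$. A uniform allocation gives $H\le9k/(4\epsilon^2)$. Scaling an allocation gives $T^*(\delta)\le H\log(l/\delta)$ and, for $\delta\le1/2$, $T^*(\delta)\le T^*\log_2(1/\delta)$.

\subsection{Algorithmic tools}\label{sec:tools}
Our algorithms receive $T\ge4k$ and $\delta\in(0,1)$. Set
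\[
n_0=\Big\lfloor\frac{T}{4k}\Big\rfloor,\qquad J=\lfloor\log_2(8k)\rfloor,\qquad L=4\log\frac{32k^2J}{\delta},\qquad\beta=12\sqrt{\frac{kL}{T}}.
\]
Each $Q$ has an independent i.i.d.\ stream of data, a size $n_Q$ that starts at $n_0$, and a radius $b_Q=\sqrt{L/n_Q}$. The first $n_Q$ points of the stream form the \emph{training block} and the next $n_Q$ form the \emph{validation block}. The empirical laws of $r(a,\cdot)$ on these blocks are $\hat P_{a,Q}$ and $\tilde P_{a,Q}$.

To \emph{promote} $Q$ is to double $n_Q$. This merges its two blocks and draws a new validation block. The \emph{price} of the promotion is the old value of $n_Q$.

Round $t$ begins by computing the optimistic value
\begin{equation}\label{eq:opt}
\theta_t=\max_{a\in\Ac}\min_{Q\in\Uc}\big\{m(\hat P_{a,Q})+w(\hat P_{a,Q},b_Q)\big\}
\end{equation}
and a maximizer $a_t$, using only the training blocks. It ends by requesting one or more promotions. If these would push the number of samples $2\sum_Qn_Q$ above $T$, the algorithm halts instead. Ties are broken by fixed rules.

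Since $T/(8k)\le n_0\le T/(4k)$, the sum $\sum_Qn_Q$ starts at $kn_0\le T/4$ and never exceeds $T/2\le4kn_0$. This gives two facts:
\begin{itemize}
\item[(F1)] There are at most $4k$ rounds, $n_Q\in\{2^jn_0:0\le j<J\}$, and $b_Q\le\beta/4$.
\item[(F2)] The total price of all requests, including those of the last round, exceeds $T/4$.
\end{itemize}

\section{The non-adaptive benchmark}\label{sec:lower}
The budget $T^*$ is defined by a fixed allocation and a union bound, so one might expect adaptive methods to beat it. We show that they cannot, once $T^*$ dominates $k\log k/\epsilon^2$. This section uses the Bernstein width, and the proof is in Appendix~\ref{app:lower}.

\begin{assumption}[Non-degenerate rewards]\label{as:noise}
Either $\sigma(P_{a,Q})^2\ge g(a,Q)$ for all $(a,Q)$, or every $P_{a,Q}$ is Bernoulli with mean in $[1/4,3/4]$.
\end{assumption}

If $g(a,Q)>0$, let $P^+_{a,Q}$ have density $y\mapsto1+g\,(y-m)/\sigma^2$ with respect to $P_{a,Q}$, where $g,m,\sigma$ refer to the pair $(a,Q)$. Under Assumption~\ref{as:noise}, this is a probability law with mean $\muDR^*$. If $g(a,Q)=0$, let $P^+_{a,Q}=P_{a,Q}$. Finally, erase the shortfalls below the resolution: let $P^0_{a,Q}=P_{a,Q}$ if $g(a,Q)\ge\eta$, and $P^0_{a,Q}=P^+_{a,Q}$ otherwise.

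For $a\in\Bc$, the \emph{instance planted at $a$} has decision set $\Bc$. A data point is a vector of independent rewards, one per decision. Under the distribution indexed by $Q$, the reward of $a$ has law $P^+_{a,Q}$, and that of each $a'\ne a$ has law $P^0_{a',Q}$. The optimal value is still $\muDR^*$, and it is attained by $a$. Every other decision keeps its gap and its values $I(a',\cdot)$. In particular, each planted instance has oracle budget at most $T^*$.

\begin{theorem}[The oracle budget is necessary]\label{thm:lower}
There is a universal constant $C$ with the following property. Suppose that an instance satisfies Assumption~\ref{as:noise} and $T^*\ge Ck\log k/\epsilon^2$. Then every algorithm with budget $T\le T^*/200$ has
\[
\Pb\big(\DDR(\Aout)>\epsilon\big)\ge\frac12
\]
on one of the planted instances. The algorithm may be adaptive and randomized, and it may know the original instance.
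\end{theorem}

\begin{remark}[The additive term]
A small oracle budget does not by itself make learning cheap. Give two decisions independent $\mathrm{Ber}(1/2)$ rewards under all $k$ distributions. Any algorithm samples some $Q$ at most $T/k$ times in expectation. Now lower the mean of one decision or the other under this $Q$ by $2\epsilon\le1/4$. The two resulting instances have $T^*\lesssim\epsilon^{-2}$ and different answers. The divergence from the original transcript law to each of theirs is $O(T\epsilon^2/k)$. By Pinsker's inequality, error probability $1/4$ on both requires $T\gtrsim k/\epsilon^2$.
\end{remark}

\section{Optimism}\label{sec:optimism}
We now match the oracle without estimating its allocation. In \emph{optimism with validation} (OV-DR, Algorithm~\ref{alg:ov}), each distribution tests the optimistic decision on its validation block. It accumulates the squared shortfall that it observes on a private clock, and it asks for more data when the clock reaches one.

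\begin{algorithm}[h]
\caption{OV-DR}\label{alg:ov}
\begin{algorithmic}[1]
\Require Budget $T$ and confidence level $\delta$.
\State Set $n_Q=n_0$ and $c_Q=0$ for all $Q$, and draw the initial blocks.
\For{$t=1,2,\dots$}
\State Compute $(a_t,\theta_t)$ from \eqref{eq:opt}, and record $v_t=\min_Qm(\tilde P_{a_t,Q})$.
\State Set the rates $\rho_t(Q)=\big(u(\tilde P_{a_t,Q},\theta_t)-3b_Q\big)_+^2+1/T$.
\State Let $\tau_t=\min_Q(1-c_Q)/\rho_t(Q)$, and let $Q_t$ be the first minimizer in a fixed order.
\State Add $\tau_t\rho_t(Q)$ to every $c_Q$, then reset $c_{Q_t}=0$.
\State Request the promotion of $Q_t$, halting if it would exceed the budget.
\EndFor
\Ensure The decision $\Aout=a_t$ with the largest $v_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[OV-DR oracle inequality]\label{thm:main}
For every instance, every $\epsilon\ge0$ and every allocation with $|x|\le T/(32J)$, OV-DR satisfies
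\[
\Pb\big(\DDR(\Aout)>\epsilon+\beta\big)\le\delta+2\sum_{a:\DDR(a)>\epsilon}\exp\Big(-\sum_{Q\in\Uc}x_Q\big(u(a,Q)-\beta\big)_+^2\Big).
\]
\end{theorem}

The allocation $x$ may depend arbitrarily on the instance, and the rewards of different decisions may be arbitrarily correlated.

\begin{corollary}[OV-DR sample complexity]\label{cor:main}
If
\[
T\ge128\,J\,T^*(\delta)+\frac{1296\,kL}{\eta^2},
\]
then $\DDR(\Aout)\le\epsilon+\eta$ with probability at least $1-3\delta$.
\end{corollary}

Take $\eta=\epsilon/2$, a constant $\delta$ and the Bernstein width. On every profile covered by Theorem~\ref{thm:lower}, order $T^*$ samples are necessary for regret $\epsilon$, and order $T^*\log k$ are sufficient for regret $3\epsilon/2$.

The proof, in Appendix~\ref{app:main}, compares two speeds. The clocks consume the budget no faster than the total amount by which $a_t$ overfits the $k$ training blocks. For each decision, this total has an exponential tail whose scale does not grow with $k$. Meanwhile, the $x$-weighted sum of the clocks advances at least as fast as the exponent of $a_t$ in Theorem~\ref{thm:main}, and it can advance by only $J|x|$ in all. If $x$ has a small union bound, suboptimal decisions therefore cannot use up the budget.

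\subsection{Adaptive v.s.\ non-adaptive}\label{sec:example}
Let $\epsilon\le1/16$, and consider Bernoulli rewards whose means are $1/2$ unless stated otherwise. Besides $a^*$, there are $k-1$ groups of $N\ge2$ decisions. Those in group $i$ have shortfall $4\epsilon$ under $Q_i$.
\begin{itemize}
\item If there are no other shortfalls, then $T^*\asymp k\log(kN)/\epsilon^2$. When $N$ exceeds a suitable power of $k$, Theorem~\ref{thm:lower} recovers the $dk$ barrier of \cite{ZZCDL}, with $d=\log l$.
\item If every suboptimal decision also has shortfall $3\epsilon$ under $Q_k$, then $T^*\asymp\log(kN)/\epsilon^2$. OV-DR needs $O((\log l+k)\log k/\epsilon^2)$ samples, without being told which distribution is $Q_k$.
\item If there are no other shortfalls but all groups except one are singletons, then $T^*\asymp(\log N+k\log k)/\epsilon^2$. Here $k-1$ distributions are needed to rule out the suboptimal decisions, yet only one pays for the size of $\Ac$.
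\end{itemize}
The first two instances have the same gaps $\DDR(a)$ and the same worst-case distributions. The UE and NUE bounds of \cite{HJ} need order $k\log N/\epsilon^2$ samples on both. The LCB-DR analysis also charges order $\log N/\epsilon^2$ samples to each $Q_i$, because it locates the worst-case distribution of every decision.

\subsection{Randomized decisions}\label{sec:lottery}
Let $\pi$ be the lottery that selects $a_t$ with probability proportional to $\tau_t$.

\begin{theorem}[Mean-square shortfall]\label{thm:square}
With probability at least $1-2\delta$,
\[
\max_{Q\in\Uc}\ \Eb_{a\sim\pi}\Big[\big(u(a,Q)-\beta\big)_+^2\Big]\le\frac{32J\log(2l/\delta)}{T}.
\]
\end{theorem}

Jensen's inequality turns this into the usual guarantee on $\min_Q\Eb_\pi\mu(a;Q)$. Markov's inequality gives more. At constant confidence, order $(\alpha^{-1}\log l+k)\log k/\epsilon^2$ samples ensure that
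\[
\pi\{a:\mu(a;Q)<\muDR^*-\epsilon\}\le\alpha\qquad\text{for every }Q.
\]
The factor $\alpha^{-1}\log l$ cannot be improved. For $\alpha\le1/4$, take the planted versions of the first instance of Section~\ref{sec:example}, with $\lfloor1/(4\alpha)\rfloor$ groups and $N$ large. A draw from such a lottery is optimal with probability at least $3/4$. By Theorem~\ref{thm:lower}, producing the lottery with probability $3/4$ requires $\Omega(\log l/(\alpha\epsilon^2))$ samples.

\subsection{Gap-dependent validation}\label{sec:gaps}
The additive term of Corollary~\ref{cor:main} charges all distributions equally. A second rule, OV-LCB, charges each according to its gaps. It uses the scheme of Section~\ref{sec:tools} with the Hoeffding width. In round $t$, after computing $(a_t,\theta_t)$:
\begin{enumerate}
\item Set $\mathrm{LCB}_t(Q)=m(\tilde P_{a_t,Q})-b_Q$. Let $Q_t$ be its first minimizer, and put $\omega_t=\theta_t-\mathrm{LCB}_t(Q_t)$.
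\item If $b_{Q_t}>\omega_t/32$, request the promotion of $Q_t$ alone.
\item Otherwise, request the promotion of every $Q$ with $\mathrm{LCB}_t(Q)\le\theta_t-\omega_t/4$.
\end{enumerate}
The output is the $a_t$ with the smallest $\omega_t$. Following \cite{HJ}, let $\Delta_a(Q)=\mu(a;Q)-\muDR(a)$. Define
\[
\gamma_a=\max\{\epsilon,\DDR(a)\},\qquad W_a=\Big\{Q:\Delta_a(Q)\le\frac{\gamma_a}2\Big\},\qquad S=\sum_{Q}\max_{a}\frac1{\max\{\gamma_a,\Delta_a(Q)\}^2}.
\]

\begin{theorem}[OV-LCB error probability]\label{thm:gaps}
For every $\epsilon>0$ and every allocation $x$ with $T\ge2^{13}(J|x|+LS)$, OV-LCB satisfies
\[
\Pb\big(\DDR(\Aout)>\epsilon\big)\le\delta+2\sum_{a\in\Ac}\exp\big(-\gamma_a^2\,x(W_a)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:gaps}. Taking $\epsilon$ to be half the smallest positive gap gives exact identification. One admissible choice of $x_Q$ is $\log(l/\delta)$ times the $Q$th term of $S$. It shows that $O(S\log(l/\delta)\log k)$ samples always suffice for error probability $3\delta$. Theorem~\ref{thm:gaps} thus answers both questions of \cite{HJ}: no gap is needed for tuning, and \eqref{eq:opt} supplies the order. At most $4k$ decisions are visited, however large $\Ac$ is.

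\section{Extending to infinite decision sets}\label{sec:infinite}
OV-DR never uses $l$, so it runs unchanged on an infinite class. We assume that the maxima in (DR) and \eqref{eq:opt} are attained, and that the selections and suprema involved are measurable. The following is proved in Appendix~\ref{app:infinite}.

\begin{theorem}[Classes of finite pseudo-dimension]\label{thm:vc}
Let $\{r(a,\cdot):a\in\Ac\}$ have pseudo-dimension at most $d$, where $d\ge1$, and put $d_\delta=d+\log(1/\delta)$. There is a universal constant $C$ such that, with probability at least $1-2\delta$, OV-DR with the Hoeffding width satisfies both of the following.
\begin{enumerate}
\item[(a)] If $T\ge C\big(d_\delta H\log k+k\log(k/\delta)/\eta^2\big)$, then $\DDR(\Aout)\le\epsilon+\eta$.
\item[(b)] $\max_Q\Eb_{a\sim\pi}\big[(g(a,Q)-\beta)_+^2\big]\le Cd_\delta\log k/T$.
\end{enumerate}
\end{theorem}

In binary classification, $d$ is the VC dimension. Suppose that there are $h$ distributions such that every $a\in\Bc$ has shortfall at least $\eta=\epsilon/2$ under one of them. This holds, for example, if every member of $\Uc$ is within total variation $\epsilon/2$ of a mixture of the same $h$ members. Then $H\le4h/\epsilon^2$. At constant confidence, a single classifier from the class with regret $3\epsilon/2$ is learned from $O((hd+k)\log k/\epsilon^2)$ samples.

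Part (b) needs no such structure. It bounds the root-mean-square shortfall by $\epsilon$ with $O((d\log k+k\log(k/\delta))/\epsilon^2)$ samples, which strengthens the statistical guarantee of \cite{ZZCDL}.

\section{Discussion}
The factor $k$ that multiplies the complexity of the class in deterministic MDL can be replaced by the cost of the best allocation for the instance. A learner that knows nothing about the instance pays only a factor $\log k$ and an additive term that is independent of the class.

Several questions remain. We do not know whether the factor $\log k$ is necessary. Theorem~\ref{thm:lower} establishes optimality among bounds that depend on the individual reward laws, and a particular instance with strongly correlated rewards may be easier. Variance adaptation and a gap-dependent additive term are obtained here by two different rules. Finally, step \eqref{eq:opt} solves an empirical max-min problem, as UE does, whereas the randomized learner of \cite{ZZCDL} needs only weighted empirical risk minimization.

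\appendix

\section{Concentration inequalities}

\subsection{Comparing two laws}
Let $P,P'$ have means $m,m'$ and standard deviations $\sigma,\sigma'$. For the Hoeffding width, set $s(P,P')=|m-m'|$. For the Bernstein width, let $s(P,P')$ be the least $s\ge0$ with
\[
|\sigma-\sigma'|\le s\qquad\text{and}\qquad|m-m'|\le\min\{\sigma,\sigma'\}\,s+s^2.
\]

\begin{lemma}\label{lem:s}
With $s=s(P,P')$, we have $|m-m'|\le w(P',s)$ and $|u(P,\theta)-u(P',\theta)|\le s$ for all $\theta$. If $P_n$ is the empirical law of $n$ independent draws from $P$, then
\[
\Pb\big(n\,s(P_n,P)^2>y\big)\le4e^{-y/4}\qquad\text{for all }y\ge0.
\]
\end{lemma}

\begin{proof}
For every $b\ge0$,
\[
|m-m'|+w(P,b)\le w(P',b+s).
\]
This is an equality for the Hoeffding width. For the Bernstein width, the left side is at most $\sigma's+s^2+(\sigma'+s)b+b^2\le\sigma'(b+s)+(b+s)^2$. Taking $b=0$ gives the first claim. Taking $b=u(P,\theta)$ gives $u(P',\theta)\le u(P,\theta)+s$, and symmetry gives the second.

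For the Hoeffding width, the tail bound follows from Hoeffding's inequality. For the Bernstein width, put $z=y/4$ and $\xi=\sqrt{z/n}$. We may assume $z\ge1$, since the bound is otherwise trivial. By Bernstein's inequality \cite{BLM}, with probability at least $1-2e^{-z}$,
\[
|m(P_n)-m|\le\sqrt2\,\sigma\xi+\xi^2/3.
\]
For $n\ge2$, let $V_n$ be the unbiased sample variance. By \cite[Theorem 10]{MP}, $|\sqrt{V_n}-\sigma|\le\sqrt{2z/(n-1)}$ with probability at least $1-2e^{-z}$. Since $\sigma(P_n)^2=(1-1/n)V_n$ and $\sigma\le1/2$, this implies
\[
|\sigma(P_n)-\sigma|\le\sqrt2\,\xi+\frac1{2n}\le2\xi.
\]
The last bound always holds when $n=1$. On both events,
\[
|m(P_n)-m|\le\sqrt2\min\{\sigma,\sigma(P_n)\}\,\xi+(2\sqrt2+1/3)\xi^2.
\]
Hence $s(P_n,P)\le2\xi=\sqrt{y/n}$.
\end{proof}

\subsection{Total overfitting}
Let $\hat P^{(n)}_{a,Q}$ be the empirical law of $r(a,\cdot)$ on the first $n$ points of the stream of $Q$. Define
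\[
Y_Q(a)=\max_{n\in\{2^jn_0:\,0\le j<J\}}\Big(\sqrt n\,s(\hat P^{(n)}_{a,Q},P_{a,Q})-\sqrt L\Big)_+^2,\qquad Z(a)=\sum_{Q\in\Uc}Y_Q(a).
\]
These variables depend on the streams and not on the choices of the algorithm.

\begin{lemma}[Total overfitting]\label{lem:Z}
For every $a\in\Ac$ and $z\ge0$, we have $\Pb\big(Z(a)+\tfrac12\ge8z\big)\le2e^{-z}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:s} and a union bound over the $J$ sizes give, for $y\ge0$,
\begin{equation}\label{eq:Y}
\Pb(Y_Q(a)>y)\le4Je^{-(L+y)/4}=\frac{\delta}{8k^2}\,e^{-y/4}.
\end{equation}
Integrating yields $\Eb e^{Y_Q(a)/8}\le1+\delta/(8k^2)$. The $k$ streams are independent, so $\Eb e^{Z(a)/8}\le e^{1/16}$. Markov's inequality bounds the probability in question by $e^{1/8-z}$.
\end{proof}

\subsection{Reusing the validation blocks}
Let $\Ec$ be the event that $Z(a^*)=0$ and that $s(\tilde P_{a_t,Q},P_{a_t,Q})\le b_Q$ for every $Q$ in every round $t$.

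\begin{lemma}[Validation]\label{lem:val}
For both OV-DR and OV-LCB, $\Pb(\Ec)\ge1-\delta$. On $\Ec$, we have $\theta_t\ge\muDR^*$ in every round.
\end{lemma}

\begin{proof}
By \eqref{eq:Y}, $\Pb(Z(a^*)>0)\le\delta/16$. If $Z(a^*)=0$, Lemma~\ref{lem:s} gives $m(\hat P_{a^*,Q})+w(\hat P_{a^*,Q},b_Q)\ge\mu(a^*;Q)$ for all $Q$ in all rounds. Hence $\theta_t\ge\muDR^*$.

Fix $Q$ and a size $n=2^jn_0$. Consider an auxiliary run on the same streams that follows the algorithm until $n_Q=n$. From then on, it omits $Q$ when choosing promotions: in OV-DR it removes $Q$ from the minimum defining $\tau_t$, and in OV-LCB it sets $\mathrm{LCB}_t(Q)=+\infty$. It still uses the training block of $Q$ in \eqref{eq:opt}. Call its decisions $a_t'$, setting $a'_t=a^*$ after it halts.

The auxiliary run never reads points $n+1,\dots,2n$ of the stream of $Q$. So, for each $t$, Lemma~\ref{lem:s} applies to $a'_t$ and that block. The required inequality fails for this pair with probability at most $4e^{-L/4}$.

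Now consider a round of the true run in which $n_Q=n$ and no promotion of $Q$ is requested. Then $Q\ne Q_t$, so omitting $Q$ changes neither $Q_t$ nor $\tau_t$ (respectively $\omega_t$). It therefore changes neither the requests nor the other clocks. By induction, $a_t=a_t'$ in every round of the true run that starts with $n_Q=n$.

By (F1), there are at most $4k^2J$ triples $(Q,n,t)$. Their total failure probability is at most $16k^2Je^{-L/4}=\delta/2$.
\end{proof}

\section{Proofs for OV-DR}\label{app:main}

\begin{lemma}[Clock inequalities]\label{lem:clock}
On $\Ec$,
\begin{align}
\sum_t\tau_t\big(Z(a_t)+\tfrac12\big)&>T/4,\label{eq:spend}\\
\sum_t\tau_t\big(u(a_t,Q)-\beta\big)_+^2&\le J\quad\text{for every }Q,\label{eq:progress}\\
\DDR(\Aout)&\le\min_t\DDR(a_t)+\beta.\label{eq:select}
\end{align}
\end{lemma}

\begin{proof}
Fix $t$ and $Q$. Write $P,\hat P,\tilde P$ for the true, training and validation laws of $(a_t,Q)$ in round $t$, and write $b=b_Q$. Let $n_{t,Q}$ be the size of $Q$ in that round.

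By \eqref{eq:opt}, $u(\hat P,\theta_t)\le b$. Two applications of Lemma~\ref{lem:s} give
\[
u(\tilde P,\theta_t)\le u(P,\theta_t)+b\le2b+s(\hat P,P).
\]
Hence $n_{t,Q}\big(u(\tilde P,\theta_t)-3b\big)_+^2\le Y_Q(a_t)$. Since $\sum_Qn_{t,Q}\le T/2$, it follows that
\[
\sum_Qn_{t,Q}\,\rho_t(Q)\le Z(a_t)+\tfrac12.
\]
A request of price $n$ by $Q$ comes after its clock has run from $0$ to $1$ while $n_Q=n$. The total price is therefore at most $\sum_t\tau_t\sum_Qn_{t,Q}\rho_t(Q)$. With (F2), this proves \eqref{eq:spend}.

In the other direction, Lemma~\ref{lem:s}, the bound $\theta_t\ge\muDR^*$ and (F1) give
\[
u(\tilde P,\theta_t)-3b\ge u(P,\theta_t)-4b\ge u(a_t,Q)-\beta.
\]
So $\rho_t(Q)\ge(u(a_t,Q)-\beta)_+^2$. The clock of $Q$ advances by at most one at each of at most $J$ sizes, so $\sum_t\tau_t\rho_t(Q)\le J$. This proves \eqref{eq:progress}.

Finally, \eqref{eq:select} is trivial if $\beta\ge1$. Otherwise $|m(\tilde P)-m(P)|\le w(P,\beta/4)\le\beta/4$, so $|v_t-\muDR(a_t)|\le\beta/4$ for all $t$. The claim follows from the choice of $\Aout$.
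\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $E_x(a)=\sum_Qx_Q(u(a,Q)-\beta)_+^2$. On $\Ec$, multiply \eqref{eq:progress} by $8x_Q$, sum over $Q$, and compare with \eqref{eq:spend}:
\[
\sum_t\tau_t\cdot8E_x(a_t)\le8J|x|\le\frac T4<\sum_t\tau_t\big(Z(a_t)+\tfrac12\big).
\]
Consequently,
\begin{equation}\label{eq:some}
Z(a_t)+\tfrac12>8E_x(a_t)\qquad\text{for some round }t.
\end{equation}
By Lemma~\ref{lem:Z}, the probability that some $a$ with $\DDR(a)>\epsilon$ satisfies $Z(a)+\frac12\ge8E_x(a)$ is at most $2\sum_{a:\DDR(a)>\epsilon}e^{-E_x(a)}$. If no such $a$ does, the round in \eqref{eq:some} has $\DDR(a_t)\le\epsilon$. Inequality \eqref{eq:select} and Lemma~\ref{lem:val} complete the proof. \qed

\subsection{Proof of Corollary~\ref{cor:main}}
The assumption gives $\beta\le\eta/3$. If $g(a,Q)\ge\eta$, then $u(a,Q)\ge2\eta/3\ge2\beta$. Thus, for all pairs,
\begin{equation}\label{eq:trunc}
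\big(u(a,Q)-\beta\big)_+^2\ge I(a,Q)/4.
\end{equation}
Apply Theorem~\ref{thm:main} to four times an allocation attaining $T^*(\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:square}}
By Lemma~\ref{lem:Z}, with probability at least $1-\delta$, every $a$ satisfies $Z(a)+\frac12<8\log(2l/\delta)$. On the intersection of this event with $\Ec$, inequality \eqref{eq:spend} gives $\sum_t\tau_t\ge T/(32\log(2l/\delta))$. Divide \eqref{eq:progress} by $\sum_t\tau_t$. \qed

\section{Proof of Theorem~\ref{thm:gaps}}\label{app:gaps}
Work on the event that $\Ec$ holds and $Z(a)\le8\gamma_a^2x(W_a)$ for all $a$. By Lemmas~\ref{lem:Z} and~\ref{lem:val}, its complement has at most the probability stated in the theorem. In every round,
\[
\mathrm{LCB}_t(Q)\le\mu(a_t;Q)\le\mathrm{LCB}_t(Q)+2b_Q.
\]
Thus $\muDR(a_t)\ge\theta_t-\omega_t$ and $\DDR(a_t)\le\omega_t$. It suffices to show that some $\omega_t$ is at most $\epsilon$.

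Suppose instead that $\omega_t>\epsilon$ for all $t$, so that $\gamma_{a_t}\le\omega_t$. Every $Q$ requested in round $t$ has $\mathrm{LCB}_t(Q)\le\theta_t-\omega_t/4$, and hence
\begin{equation}\label{eq:suspect}
\mu(a_t;Q)\le\theta_t-\omega_t/4+2b_Q.
\end{equation}
Call the request \emph{coarse} if $b_Q>\omega_t/32$, and \emph{fine} otherwise.

\paragraph{Coarse requests.} Here $\gamma_{a_t}\le32b_Q$, and \eqref{eq:suspect} gives $\Delta_{a_t}(Q)\le3\omega_t/4+2b_Q\le26b_Q$. The price $L/b_Q^2$ is therefore at most $1024L$ times the $Q$th term of $S$. Successive prices of $Q$ double, so all coarse requests together cost at most $2048LS$.

\paragraph{Fine requests.} These occur only in rounds with $b_{Q_t}\le\omega_t/32$. By \eqref{eq:opt}, $m(\hat P_{a_t,Q})\ge\theta_t-b_Q$. For a fine request, \eqref{eq:suspect} then gives
\[
m(\hat P_{a_t,Q})-\mu(a_t;Q)-b_Q\ge\omega_t/4-4b_Q\ge\omega_t/8.
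\]
Its price is thus at most $64Y_Q(a_t)/\omega_t^2$. The fine requests of the round cost at most
\[
64Z(a_t)/\omega_t^2\le512\,x(W_{a_t}).
\]
In such a round, $\muDR(a_t)\le\theta_t-\omega_t+2b_{Q_t}\le\theta_t-15\omega_t/16$. Every $Q\in W_{a_t}$ therefore has
\[
\mathrm{LCB}_t(Q)\le\muDR(a_t)+\omega_t/2\le\theta_t-\omega_t/4,
\]
so its promotion is requested. Each distribution is requested at most $J$ times overall. Hence all fine requests together cost at most $512J|x|$.

The total price is at most $2048LS+512J|x|\le T/4$, which contradicts (F2). \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We build a prior from the dual of the program defining $T^*$. A truncated second-moment argument then shows that adaptivity cannot find a distribution that is unusually informative about the planted decision.

\subsection{The prior}
Let $x^*$ attain $T^*$, and set $D(a)=\sum_Qx_Q^*I(a,Q)$. The constraint is tight at $x^*$, so $\sum_{a\in\Bc}e^{-D(a)}=1/2$ and $D(a)\ge\log2$. The program is convex and strictly feasible. The KKT conditions therefore give $\nu>0$ with
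\[
\nu\sum_{a\in\Bc}e^{-D(a)}I(a,Q)\le1\quad\text{for all }Q,
\]
with equality whenever $x_Q^*>0$. Multiplying by $x_Q^*$ and summing gives $\nu\sum_aD(a)e^{-D(a)}=T^*$. Thus $q(a)=\nu D(a)e^{-D(a)}/T^*$ is a probability distribution on $\Bc$, and
\[
\sum_aq(a)\frac{I(a,Q)}{D(a)}\le\frac1{T^*}\quad\text{for all }Q.
\]
Also $T^*/\nu\ge(\log2)/2$, so $q(a)\le3D(a)e^{-D(a)}$.

By Markov's inequality, the set
\[
G=\Big\{a\in\Bc:\sum_Q\frac{I(a,Q)}{D(a)}\le\frac{2k}{T^*}\Big\}
\]
has $q(G)\ge1/2$. Our prior is $p=q(\cdot\mid G)$. It satisfies
\begin{equation}\label{eq:prior}
p(a)\le6D(a)e^{-D(a)},\qquad\sum_ap(a)\frac{I(a,Q)}{D(a)}\le\frac2{T^*}\quad\text{for all }Q.
\end{equation}
Every $a\in\Bc$ has $\max_QI(a,Q)\ge4\epsilon^2/9$. Hence every $a\in G$ has
\begin{equation}\label{eq:Dlarge}
D(a)\ge\frac{2\epsilon^2T^*}{9k}\ge\frac{2C}9\log k.
\end{equation}

\subsection{Stopped likelihood ratios}
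We may assume that the algorithm draws exactly $T$ samples. In this appendix, $Q_t$ denotes the distribution of the $t$th sample. It is determined by the random seed and the first $t-1$ samples. Let $\Pb_a$ be the law of the interaction on the instance planted at $a$. Let $\Pb_0$ be its law when every coordinate has law $P^0$.

Assumption~\ref{as:noise} implies $g\le3\sigma^2$. By \eqref{eq:u}, the density of $P^+_{a,Q}$ with respect to $P^0_{a,Q}$ has second moment
\[
1+\frac{g^2}{\sigma^2}\,\Ib\{g\ge\eta\}\le e^{8I(a,Q)}.
\]
Let $\zeta_a$ be the first $t$ with $\sum_{i\le t}I(a,Q_i)\ge D(a)/16$, and $\zeta_a=\infty$ if there is none. Let $\Lambda_t(a)$ be the likelihood ratio of $\Pb_a$ to $\Pb_0$ after $\min\{t,\zeta_a\}$ samples. It has mean one under $\Pb_0$.

The process $\Lambda_t(a)^2\exp\big(-8\sum_{i\le\min\{t,\zeta_a\}}I(a,Q_i)\big)$ is a $\Pb_0$-supermartingale. Since $I\le1$, the sum in the exponent is at most $D(a)/16+1$. So $\Eb_0\Lambda_t(a)^2\le e^{D(a)/2+8}$. For a large enough universal $C$, \eqref{eq:prior} and \eqref{eq:Dlarge} now give, for all $a\in G$,
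\begin{equation}\label{eq:second}
p(a)\,\Eb_0\Lambda_t(a)^2\le6D(a)e^{8-D(a)/2}\le\frac1{16k^2}.
\end{equation}

For $a\ne a'$, the next factors of $\Lambda_t(a)$ and $\Lambda_t(a')$ depend on different coordinates of the next sample. Given the past, they are independent with mean one. The product $\Lambda_t(a)\Lambda_t(a')$ is therefore a martingale, and the two ratios are uncorrelated under $\Pb_0$.

\subsection{The information gained per sample}
Define
\[
M_t(Q)=\sum_ap(a)\Lambda_t(a)\frac{I(a,Q)}{D(a)}.
\]
By \eqref{eq:prior}, $\Eb_0M_t(Q)\le2/T^*$. Uncorrelatedness, \eqref{eq:second} and the definition of $G$ give
\[
\sum_Q\operatorname{Var}_0M_t(Q)\le\frac1{16k^2}\sum_ap(a)\Big(\sum_Q\frac{I(a,Q)}{D(a)}\Big)^2\le\frac1{4(T^*)^2}.
\]
It follows that $\Eb_0\max_QM_t(Q)\le2/T^*+1/(2T^*)\le3/T^*$.

Both $Q_t$ and the event $\{\zeta_a\ge t\}$ are determined before the $t$th sample. A change of measure therefore yields
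\begin{align*}
\sum_ap(a)\Pb_a(\zeta_a\le T)
&\le16\sum_{t=1}^T\sum_ap(a)\,\Eb_a\Big[\Ib\{\zeta_a\ge t\}\frac{I(a,Q_t)}{D(a)}\Big]\\
&\le16\sum_{t=1}^T\Eb_0M_{t-1}(Q_t)\le\frac{48T}{T^*}<\frac14.
\end{align*}
On the complementary events, \eqref{eq:second} gives
\[
\sum_ap(a)\Pb_a(\Aout=a,\ \zeta_a>T)\le\Eb_0\max_ap(a)\Lambda_T(a)\le\Big(\sum_ap(a)^2\,\Eb_0\Lambda_T(a)^2\Big)^{1/2}\le\frac1{4k}.
\]
Adding the two bounds shows that $\sum_ap(a)\Pb_a(\Aout=a)<1/2$. On the instance planted at $a$, every other decision has regret greater than $\epsilon$. \qed

\section{Extending to infinite decision sets}\label{app:infinite}
Lemmas~\ref{lem:val} and~\ref{lem:clock} and inequality \eqref{eq:some} do not use the finiteness of $\Ac$. We need only a uniform version of Lemma~\ref{lem:Z}.

\begin{lemma}[Uniform total overfitting]\label{lem:unif}
In the setting of Theorem~\ref{thm:vc}, there is a universal $C_1$ such that $\sup_aZ(a)+\frac12\le C_1d_\delta$ with probability at least $1-\delta$.
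\end{lemma}

\begin{proof}
Fix a nonempty $W\subset\Uc$, sizes $n_Q\in\{2^jn_0:0\le j<J\}$ for $Q\in W$, and a unit vector $\lambda\in\mathbb R^W$. Put
\[
z_Q(a)=\sqrt{n_Q}\,\big(m(\hat P^{(n_Q)}_{a,Q})-\mu(a;Q)\big),\qquad F=\sup_a\sum_{Q\in W}\lambda_Qz_Q(a).
\]
Each data point from $Q$ enters with coefficient $\lambda_Q/\sqrt{n_Q}$, and the squares of all these coefficients sum to one. McDiarmid's inequality gives $\Pb(F>\Eb F+y)\le e^{-2y^2}$.

To bound $\Eb F$, symmetrize and condition on the data. The resulting Rademacher process is sub-Gaussian for the $L_2$ metric of the probability measure that weights each point by its squared coefficient. By Haussler's bound \cite{Haussler}, a $[0,1]$-valued class of pseudo-dimension $d$ has an $L_1$ cover of radius $\xi$ and size at most $e(d+1)(2e/\xi)^d$, under any probability measure. Its $L_2$ entropy at radius $\xi\le1$ is therefore $O(d\log(2/\xi))$. Dudley's entropy integral \cite{BLM} gives $\Eb F\le C_0\sqrt d$ for a universal $C_0$.

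The unit sphere of $\mathbb R^W$ has a $1/2$-net of size at most $5^{|W|}$. The norm of a vector is at most twice its largest inner product with the net. For each $i\ge1$, there are at most $(5kJ)^i$ choices of a set $W$ of size $i$, its sizes and a net point. Apply the tail bound with $2y^2=i\log(10kJ)+\log(1/\delta)$ and sum over $i$. With probability at least $1-\delta$, for all $a$, all $W$ and all sizes,
\[
\Big(\sum_{Q\in W}z_Q(a)^2\Big)^{1/2}\le R+\sqrt{2|W|\log(10kJ)},\qquad R\coloneqq2C_0\sqrt d+\sqrt{2\log(1/\delta)}.
\]

Given $a$ with $Z(a)>0$, take $W=\{Q:Y_Q(a)>0\}$ and the sizes attaining each $Y_Q(a)$. Then $|z_Q(a)|=\sqrt L+\sqrt{Y_Q(a)}$ on $W$. Therefore
\[
|W|L+Z(a)\le\sum_{Q\in W}z_Q(a)^2\le2R^2+4|W|\log(10kJ).
\]
Since $L\ge4\log(10kJ)$, we conclude that $Z(a)\le2R^2\lesssim d_\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Work on the intersection of $\Ec$ with the event of Lemma~\ref{lem:unif}. Recall that $J\lesssim\log k$ and $L\lesssim\log(k/\delta)$.

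For (a), let $x$ be $C_1d_\delta$ times an allocation attaining $H$. If $C$ is large enough, then $|x|\le T/(32J)$ and $\beta\le\eta/3$. By \eqref{eq:trunc}, every $a\in\Bc$ satisfies $8E_x(a)\ge2C_1d_\delta>Z(a)+\frac12$. The round in \eqref{eq:some} thus has $a_t\notin\Bc$, and \eqref{eq:select} gives $\DDR(\Aout)\le\epsilon+\eta$.

For (b), inequality \eqref{eq:spend} gives $\sum_t\tau_t\ge T/(4C_1d_\delta)$. Divide \eqref{eq:progress} by this sum.
\end{proof}

\end{document}
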